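# A Sharp Threshold for Factor Identification under Unknown Nonignorable Missingness with Bounded Leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many factors can be identified from incomplete data when the missingness mechanism is unknown and may depend on the entire data matrix. We require only that its leakage, the log-likelihood ratio per sample against homogeneous missingness completely at random, stays below a given level $\kappa$. The factor model is Gaussian, with proportional dimensions, a bounded number of factors of bounded strength, incoherent loadings and unknown diagonal noise covariance. We compute in closed form the least leakage needed to make such a model look like one with stronger, or with weaker, factors. This yields a number $r_\kappa$ of identifiable factors. An imputation-free estimator based on a convex program lies between $r_\kappa$ and the true number, with probability tending to one, under every such mechanism. No estimator that avoids overestimation can guarantee more. In particular, consistent estimation has an explicit sharp threshold in the factor strength.

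## 1 Introduction

Fitting a factor model starts with choosing the number of factors. Information criteria (Bai and Ng, 2002) and eigenvalue ratios (Ahn and Horenstein, 2013) do this when the factors are strong. When they are weak and the dimension $d$ is comparable to the sample size $n$, random matrix theory takes over. A factor separates from the noise spectrum only above a critical strength (Baik, Ben Arous and Péché, 2005), and one counts the eigenvalues beyond the noise edge (Onatski, 2010).

Zeng, Zeng and Zhu (2026) carry this approach to incomplete data. They ask which factors remain *identifiable*, and they propose a thresholding estimator, MATE, for data missing completely at random (MCAR). They leave more general mechanisms open. The difficulty is that the mechanism is rarely known, and the observed data cannot confirm that it is ignorable (Molenberghs et al., 2008). Selective deletion can create factors as well as hide them, while the pattern of missing entries looks perfectly random. The natural question is therefore how informative the missingness must be before it can explain a factor away.

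We answer this question exactly for Gaussian models with finitely many weak factors, incoherent loadings and diagonal noise covariance. There are four contributions.

1. We measure the departure from homogeneous MCAR by one number, the *leakage*. No parametric form, independence or ignorability is imposed.
2. We find in closed form the least leakage needed to raise, or to lower, the apparent factor strengths by given amounts.
3. We construct an estimator that, asymptotically and under every mechanism with leakage below $\kappa$, never overestimates and finds at least $r_\kappa$ factors, where $r_\kappa$ is explicit.
4. We prove that $r_\kappa$ cannot be improved by any estimator, whatever its computational cost.

Small departures matter. With $d=n$ and 30% of the entries missing, the critical strength is about $1.43$ under MCAR. A leakage of $0.01$ nats per $d$-dimensional sample raises it to about $2.7$.

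**Organization.** Section 2 describes the model and defines identifiable factors. Section 3 presents the estimator and the theorems. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Model setting

**Notations.** Let $[m]=\{1,\dots,m\}$ and $\ell=\log n$. The symbol $\tilde O$ hides fixed powers of $\ell$. We write $\lambda_k$ and $s_k$ for the $k$-th largest eigenvalue and singular value, $s(\cdot)$ for the vector of singular values, and $S_k=s_1+\dots+s_k$. The operator and Euclidean norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the Hadamard product. The positive part of a symmetric matrix $A$ is $A_+$.

### 2.1 High-dimensional factor model

The complete data are $X=\Lambda F+\varepsilon\in\mathbb R^{d\times n}$, with deterministic loadings $\Lambda\in\mathbb R^{d\times r}$.

**Assumption 2.1.** $\gamma_n=d/n\to\gamma\in(0,\infty)$.

**Assumption 2.2.** The number $r\ge0$ is fixed and is at most a known constant $m$. The entries of $F$ and $\varepsilon$ are independent, with $f_{kj}\sim\mathcal N(0,1)$ and $\varepsilon_{ij}\sim\mathcal N(0,\sigma_i^2)$. The matrix $\Sigma_\varepsilon={\rm diag}(\sigma_i^2)$ is positive definite and otherwise arbitrary.

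**Assumption 2.3.** The singular values of $\Sigma_\varepsilon^{-1/2}\Lambda$ converge to finite limits $\theta_1\ge\dots\ge\theta_r>0$. The largest squared norm of its rows is $\tilde O(1/n)$.

We call $\theta_k$ the amplitude and $\theta_k^2$ the strength of the $k$-th factor. We set $\theta_k=0$ for $k>r$.

### 2.2 Spiked structure

Let $s_+=1+\sqrt\gamma$, and define

$$\psi(\theta)=\theta^{-1}\sqrt{(1+\theta^2)(\gamma+\theta^2)}\quad(\theta\ge\gamma^{1/4}),\qquad \psi(\theta)=s_+\quad(0\le\theta<\gamma^{1/4}).$$

This function is continuously differentiable. Let $\vartheta:[s_+,\infty)\to[\gamma^{1/4},\infty)$ be its inverse.

Suppose that $Z$ is standard Gaussian and that $M$ is independent of $Z$, has bounded rank, and satisfies $s_k(M)/\sqrt n\to\theta_k$ in $L^2$. By Benaych-Georges and Nadakuditi (2012) and uniform integrability,

$$s_k(M+Z)/\sqrt n\to\psi(\theta_k)\quad\text{in }L^1,\text{ for each fixed }k.\tag{2.1}$$

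We write $a_k=\psi(\theta_k)$.

### 2.3 Missing data

#### 2.3.1 Formulation of bounded leakage

We observe a mask $B\in\{0,1\}^{d\times n}$ and $X^o=X\circ B$. As in Rubin (1976), a mechanism is any conditional law $K_n(B\mid X)$. Fix $p\in(0,1)$, which need not be known, and let ${\rm Ber}_p$ be the law of a mask with i.i.d. Bernoulli$(p)$ entries.

**Definition 1.** The *leakage* is

$$\iota_n=\frac1n\log\frac{K_n(B\mid X)}{{\rm Ber}_p(B)}.$$

For $\kappa>0$, a sequence of mechanisms is *$\kappa$-admissible* if $\mathbb P(\iota_n\le\kappa')\to1$ for some $\kappa'<\kappa$.

If the mask has marginal law ${\rm Ber}_p$, then $\mathbb E\iota_n$ is the mutual information between data and mask, per sample.

**Example 2.1.**

(a) Homogeneous MCAR has $\iota_n=0$.

(b) Suppose that samples are masked independently and that no pattern is ever more than $\Gamma$ times as likely as under MCAR. Then $\iota_n\le\log\Gamma$.

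(c) Let the $b_{ij}$ be conditionally independent with log-odds ${\rm logit}(p)+t_{ij}$. The $t_{ij}$ may depend on all of $X$, on the factors and on other unobserved variables. If $\max|t_{ij}|\to0$ and $\sum t_{ij}^2\le Cn$, then $\iota_n\le Cp(1-p)/2+o_P(1)$. Indeed, Chebyshev's inequality gives this bound for the leakage $\iota_n'$ computed given the unobserved variables, and $\mathbb Ee^{n(\iota_n-\iota_n')}\le1$.

Some restriction is necessary. Let $X$ be pure standard Gaussian noise, with entry density $\phi$, and draw an independent $M=\Lambda F$ with $\Lambda$ as in Assumption 2.3. Retain $x_{ij}$ with probability $1\wedge\{p\phi(x_{ij}-M_{ij})/\phi(x_{ij})\}$. With probability tending to one, the truncation at $1$ is inactive for all $|x_{ij}|\le\ell$. The observed data are then within $o(1)$, in total variation, of MCAR data with loadings $\Lambda$.

#### 2.3.2 Existing methods and related results

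Under MCAR, factors can be counted by cross-validation (Jin, Miao and Su, 2021) or by MATE. Zeng et al. (2026) show that homogeneous MCAR does not change the spectral threshold when the covariance is diagonal. For incoherent loadings the threshold becomes $p\theta^2>\sqrt\gamma$ (Nadakuditi, 2014); see also Cheng et al. (2026).

For nonignorable missingness, one approach is to model the mask, as in Chen et al. (2026). Another is to bound the departure from ignorability, through likelihood ratios (Tan, 2006), divergences (Jin, Ren and Zhou, 2022) or contamination (Ma et al., 2024; Verchand et al., 2026). Definition 1 follows this second approach. Those papers give identification bounds and estimation rates. To our knowledge, no sharp threshold for counting weak factors was known in such a class.

Several of our tools have precedents.

- Path costs like (2.2) below arise in the large deviations of the top eigenvalue of Hermitian Brownian motion (Donati-Martin and Maïda, 2012). McKenna (2021) treats related static problems.
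- Localized eigenvectors can make such large deviations non-universal (Augeri, Guionnet and Husson, 2021). We suppress them by a diagonal correction, an idea used for spectral clustering by Zhang (2016).
- Lemma A.2 uses Lindeberg's method (Chatterjee, 2006). Lemma A.5 adapts known mutual information formulas (Miolane, 2017).

### 2.4 Identifiable factors

For $z\ge s_+$, put

$$g(z)=\frac{\sqrt{\{z^2-(1+\sqrt\gamma)^2\}\{z^2-(1-\sqrt\gamma)^2\}}}{2z},\qquad V(z)=2\int_{s_+}^zg.$$

The function $g$ is increasing, and $g(\psi(\theta))=\theta\psi'(\theta)/2$. Integration gives, for $\theta\ge\gamma^{1/4}$,

$$2V(\psi(\theta))=\theta^2-\frac\gamma{\theta^2}-(1+\gamma)\log\theta^2+(1-\gamma)\log\frac{\gamma+\theta^2}{1+\theta^2}+\gamma\log\gamma.$$

With $T=\log(1/p)$, define

$$J(a,y)=\inf\Big\{\frac12\int_0^T\{\dot z+g(z)\}^2\,dt:\ z(0)=a,\ z(T)=y,\ z\ge s_+\Big\}.\tag{2.2}$$

To interpret this, delete entries gradually, so that a fraction $e^{-t}$ remains at time $t$. Under MCAR a normalized outlying singular value follows $\dot z=-g(z)$. We will show that steering it from $a$ to $y$ costs leakage $J(a,y)$.

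**Lemma 2.1.** If $p\,\vartheta(a)^2\vartheta(y)^2\le\gamma$, then $J(a,y)=V(y)$. Otherwise, with $\nu=|1-\gamma|/2$ and $w=\sqrt p\,ay/(1-p)$,

$$J(a,y)=\frac{V(y)-V(a)}2+\frac{(1+p)(a^2+y^2)}{4(1-p)}-\sqrt{\nu^2+w^2}+\nu\,{\rm arsinh}\frac\nu w+\frac{1+\gamma}4\log p.\tag{2.3}$$

The function $J$ is continuous in $(a,y,p,\gamma)$ and convex in $y$. It vanishes only at $y=\bar a:=\psi(\sqrt p\,\vartheta(a))$.

An argument of $J$ below $s_+$ is always replaced by $s_+$. The costs of upward and downward moves are

$$J^+(a,y)=J(a,y\vee\bar a),\qquad J^-(a,y)=J(a,y\wedge\bar a).$$

**Definition 2.** The number $r_\kappa$ of *identifiable factors at level $\kappa$* is the smallest $k\in\{0,\dots,r\}$ for which there are $y_{k+1}\ge\dots\ge y_r\ge s_+$ with

$$\sum_{j=k+1}^rJ^-(a_j,y_j)<\kappa\qquad\text{and}\qquad\sum_{j=k+1}^rJ(s_+,y_j)<\kappa.\tag{2.4}$$

The first inequality says that the weakest $r-k$ factors can be pushed down to the positions $y_j$. The second says that noise can be pushed up to the same positions.

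## 3 Estimating the number of factors

### 3.1 The estimator

For a $d\times n$ matrix $Y$, let $A(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Put $v_n=1+\sqrt{\gamma_n}+1/\ell$.

**Algorithm 1.** *Input:* $B$, $X^o$, $m$ and $\kappa$.

**Step 1.** Scale every nonzero row of $X^o$ to unit norm. Call the result $Y$.

**Step 2.** With $\omega=n^{-0.9}$, let $\hat D$ solve the convex program

$$\min\big\{{\rm tr}\,(A(Y)-D-v_nI)_+^2+\omega\,{\rm tr}D:\ D\text{ diagonal},\ D\succeq0\big\}.\tag{3.1}$$

Set $\hat s_k=\lambda_k(A(Y)-\hat D)$ for $k\in[m]$.

**Step 3.** Compute $\hat\kappa_k=\sum_{j=k}^mJ(s_+,\hat s_j)$, with $\gamma$ replaced by $\gamma_n$ and $p$ by the observed fraction $\hat p$.

*Output:* $\hat r(\kappa)=\sharp\{k\in[m]:\hat\kappa_k\ge\kappa\}$.

Step 2 removes outliers carried by a few rows or columns. The statistic $\hat\kappa_k$ does not depend on $\kappa$. It can be reported as the leakage needed to explain away the $k$-th and all later factors.

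Our first theorem bounds how far any mechanism can move the corrected spectrum. For $y\in\mathbb R^m$, let $C^\pm(y)=\sum_{k\le m}J^\pm(a_k,y_k)$.

**Theorem 3.1.** Under Assumptions 2.1–2.3, for every sequence of mechanisms, either sign and all constants $c'<c$,

$$\mathbb P\{\iota_n\le c',\ C^\pm(\hat s)\ge c\}\to0.$$

**Theorem 3.2.** Under Assumptions 2.1–2.3, for every $\kappa>0$ and every $\kappa$-admissible sequence of mechanisms,

$$\mathbb P\{r_\kappa\le\hat r(\kappa)\le r\}\to1.$$

### 3.2 Optimality

Let $u_1,\dots,u_m$ be independent uniform unit vectors in $\mathbb R^d$, conditioned on

$$\|u_k\|_\infty\le\ell/\sqrt n,\qquad |u_k^\top u_l|\le\ell/\sqrt n\quad(k\ne l).$$

Let $\Pi_\theta$ be the prior with $\Sigma_\varepsilon=I$ and $\Lambda=(\theta_1u_1,\dots,\theta_ru_r)$. Every sequence in its support satisfies Assumption 2.3.

**Theorem 3.3.** Suppose that Assumptions 2.1 and 2.2 hold. Let $\theta,\theta'\in[0,\infty)^m$ be nonincreasing, with either $\theta'\ge\theta$ or $\theta'\le\theta$ coordinatewise. Put

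$$c(\theta,\theta')=\sum_{k\le m}J\big(\psi(\theta_k),\psi(\sqrt p\,\theta_k')\big).$$

There is a sequence of mechanisms such that, when $\Lambda\sim\Pi_\theta$:

(a) the law of $(B,X^o)$ is within $o(1)$, in total variation, of its law under MCAR with rate $p$ and $\Lambda\sim\Pi_{\theta'}$;

(b) $\iota_n\to c(\theta,\theta')$ in probability.

Every sequence of mechanisms satisfying (a) has $\iota_n\ge c(\theta,\theta')-o_P(1)$.

**Theorem 3.4.** Fix $\kappa>0$ and amplitudes $\theta_1,\dots,\theta_r$, and let $k=r_\kappa$. For every estimator $\tilde r$ there are two sequences of models satisfying Assumptions 2.1–2.3, with $\kappa$-admissible mechanisms, such that the first has amplitudes $\theta_1,\dots,\theta_r$, the second has only the $k$ amplitudes $\theta_1,\dots,\theta_k$, and

$$\mathbb P_{\rm first}(\tilde r>k)\le\mathbb P_{\rm second}(\tilde r>k)+o(1).$$

Thus an estimator whose probability of overestimation tends to zero under all $\kappa$-admissible mechanisms cannot guarantee more than $r_\kappa$ factors. This holds even if $p$ and $\Sigma_\varepsilon$ are known.

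### 3.3 The identification threshold

Let $y_\kappa>s_+$ solve $J(s_+,y_\kappa)=\kappa$, and define

$$\theta_*(\kappa)=\min\{\theta:J^-(\psi(\theta),y_\kappa)\ge\kappa\}.$$

**Corollary 3.1.** Under Assumptions 2.1–2.3 with $r\ge1$, we have $r_\kappa=r$ if and only if $\theta_r\ge\theta_*(\kappa)$.

Consequently, fix $t>0$ and $m\ge1$. Consider all models satisfying these assumptions whose nonzero amplitudes are at least $t$, with all $\kappa$-admissible mechanisms. An estimator of $r$ that is consistent throughout this class exists if and only if $t\ge\theta_*(\kappa)$. In that case $\hat r(\kappa)$ is one.

Moreover,

$$\theta_*(\kappa)^2\sim8(1-p)\kappa/p\quad(\kappa\to\infty),\qquad\theta_*(\kappa)^2\to\sqrt\gamma/p\quad(\kappa\to0),$$

and $\liminf_{\kappa\to0}\kappa^{-1/3}\{\theta_*(\kappa)^2-\sqrt\gamma/p\}>0$.

**Example 3.1.** For $\gamma=1$ and $p=0.7$, Lemma 2.1 gives the following rounded values.

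| Leakage level $\kappa$ | $0+$ | $0.01$ | $0.1$ | $1$ |
|---|---|---|---|---|
| Eigenvalue cutoff $y_\kappa^2$ | 4.00 | 4.15 | 4.70 | 6.98 |
| Critical strength $\theta_*(\kappa)^2$ | 1.43 | 2.7 | 4.9 | 13.5 |

**Example 3.2.** Identifiability is a joint property of the factors, because they share one budget. Suppose that all $r$ amplitudes equal $\theta$. By convexity, the $y_j$ in (2.4) may be taken equal. Hence $r_\kappa\ge1$ if and only if $\theta\ge\theta_*(\kappa/r)$. A group of factors can be detectable although none would be detectable alone.

**Remark 3.1.** Apply Theorem 3.3 with $\theta=0$ and all $p\theta_k'^2$ slightly above $\sqrt\gamma$. The cost is arbitrarily small. So any estimator that is consistent under MCAR whenever $p\theta_r^2>\sqrt\gamma$ can be made to report $m$ factors in pure noise, with arbitrarily small leakage.

## 4 Conclusion and discussion

We have found the exact number of factors that can be identified under an unknown mechanism of bounded leakage, and an estimator that attains it. As in any sensitivity analysis, the level $\kappa$ must be supplied. Theorem 3.3 shows that the data cannot bound it from above.

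The results have limits. They are asymptotic, and the constants in Algorithm 1 were chosen for the proofs and have not been tuned or tested in simulations. Diverging factor strengths and correlated noise are not covered. Neither are mechanisms that change a positive fraction of the observation probabilities by a fixed amount, since their leakage is of order $d$. Finally, our least favorable mechanisms couple the samples. If mechanisms are restricted to act on each sample independently, Theorem 3.2 still applies, but we do not claim that it is sharp.

# Appendix

Dividing row $i$ by $\sigma_i$ changes neither $Y$ nor the leakage. We therefore take $X=M+Z$, with $M=\Lambda F$ and $Z$ standard Gaussian. An event is *negligible* if, for every $L$, its probability is eventually below $e^{-Ln}$.

We use Mirsky's inequality $\|s(Y)-s(Y')\|\le\|Y-Y'\|_F$, and the bound $O(\sqrt n)$ on the expected norm of a matrix with i.i.d. centered entries of finite fourth moment. We also use the following facts; for the first two see Boucheron et al. (2013).

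- *Gaussian concentration.* An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$. Under another law at Kullback–Leibler divergence $H$ from the Gaussian, its mean changes by at most $L\sqrt{2H}$.
- *Talagrand's inequality.* A convex $L$-Lipschitz function of independent $[0,1]$-valued variables exceeds its median by $t$ with probability at most $2e^{-t^2/(4L^2)}$.
- *Bandeira and van Handel (2016, Theorem 3.1).* For a fixed mask $B$ with maximal row and column sums $N_1,N_2$, and $0<\epsilon\le1/2$, we have $\mathbb E\|Z\circ B\|\le(1+\epsilon)(\sqrt{N_1}+\sqrt{N_2})+C\sqrt{\ell/\epsilon}$.

Define

$$\Delta(Y)=\{{\rm tr}(A(Y)-v_nI)_+^2\}^{1/2},\qquad\lambda_k^\tau(Y)=\max_W\lambda_k(W^\top A(Y)W).$$

Here $W$ ranges over $(d+n)\times k$ matrices with orthonormal columns and all squared row norms at most $\tau$. Note that $\lambda_k^\tau\le s_k$. The function $\Delta$ is the Frobenius distance to $\{\|Y\|\le v_n\}$, so it is convex and 1-Lipschitz.

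Put $\tau_+=n^{-0.89}$ and $\tau_-=n^{-0.92}$. With $G$ an independent standard Gaussian matrix, let

$$Y^o=\frac{X\circ B}{\sqrt{pn}},\qquad Y^G=\frac{\sqrt p\,X+\sqrt{1-p}\,G}{\sqrt n}.$$

A subscript $\mathcal D$ means that the rows and columns indexed by $\mathcal D\subset[d+n]$ are deleted.

## A.1 Proof of main results

### Proof of Lemma 2.1

The cost in (2.2) equals

$$\frac{V(y)-V(a)}2+\int_0^T\Big\{\frac{\dot z^2}2+U(z)\Big\}dt,\qquad U(z)=\frac{z^2}8+\frac{\nu^2}{2z^2}-\frac{1+\gamma}4.$$

Both $U$ and $V$ are convex, so $J$ is convex in $y$. The Euler–Lagrange equation is $\ddot z=U'(z)$. For each $t_0$ it has the solution

$$z_{t_0}(t)=\{1+\gamma+2\sqrt\gamma\cosh(t-t_0)\}^{1/2}\ge s_+,$$

which satisfies $|\dot z_{t_0}|=g(z_{t_0})$. It takes time $t_a=\log\{\vartheta(a)^2/\sqrt\gamma\}$ to travel between $s_+$ and $a$.

Suppose first that $t_a+t_y\le T$, which is the first case of the lemma. Let $z$ descend to $s_+$ along such a solution, rest there, and ascend to $y$ along another. This path is $C^1$ and costs $V(y)$. By convexity and integration by parts, the excess cost of any other feasible path $\tilde z$ is at least

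$$\int\{U'(z)-\ddot z\}(\tilde z-z)\,dt=U'(s_+)\int_{\{z=s_+\}}(\tilde z-s_+)\,dt\ge0.$$

Now suppose that $t_a+t_y\ge T$. Let $\sinh\varphi=\nu/w$. Let $\xi_\pm>0$ solve $\ddot\xi=\xi/4$ with $\xi_\pm(0)=a$ and $\xi_\pm(T)=ye^{\pm\varphi}$. Their Wronskian is $\dot\xi_+\xi_--\xi_+\dot\xi_-=2\nu$. Hence $z=\sqrt{\xi_+\xi_-}$ satisfies

$$\dot z^2=\dot\xi_+\dot\xi_-+\nu^2/z^2,\qquad\ddot z=U'(z),\qquad\int_0^T\nu z^{-2}dt=\varphi.$$

For $t_0=t_a\wedge T$ we have $z\ge z_{t_0}$ at both endpoints. Since $U'$ is strictly increasing, $z-z_{t_0}$ has no negative interior minimum. Thus $z$ is feasible, and it is optimal by convexity. Moreover,

$$\int_0^T\Big\{\frac{\dot z^2}2+U(z)\Big\}dt=\frac14\Big[\frac d{dt}(\xi_+\xi_-)\Big]_0^T+\nu\varphi-\frac{(1+\gamma)T}4.$$

The first term on the right is $(a^2+y^2)\coth(T/2)/4-w\cosh\varphi$. This gives (2.3).

Both formulas apply when $t_a+t_y=T$, so $J$ is continuous. The cost vanishes only if $\dot z=-g(z)$. As $g$ is increasing, the only forward solution from $a$ is $\psi(e^{-t/2}\vartheta(a))$. ∎

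### Proof of Theorem 3.1

Let $\mathbb P_0$ denote the same factor model under MCAR. For every event $E$,

$$\mathbb P(E,\ \iota_n\le c')\le e^{c'n}\,\mathbb P_0(E).\tag{A.1}$$

This settles the case $c\le0$. For $c>0$, set $h^\pm=c\wedge C^\pm$. These functions are bounded and uniformly continuous, and depend only on the values $y_k\vee s_+$. Also, $h^+$ is nondecreasing and $h^-$ is nonincreasing.

By (A.1) and Markov's inequality, it suffices to find sets $\mathcal X_n$ with $\mathbb P(X\in\mathcal X_n)\to1$ and

$$\mathbb E_0\big[\mathbf 1\{X\in\mathcal X_n\}\,e^{nh^\pm(\hat s)}\big]\le e^{o(n)}.\tag{A.2}$$

Since $h^\pm$ is bounded, negligible events may be discarded.

*Step 1: typical complete data.* Let $\varrho_i$ be the norm of row $i$ of $Y^o$. Let $\mathcal X_n$ consist of the matrices $X$ such that:

(i) $\max|x_{ij}|\le\ell$ and $\|X\circ X-\mathbf 1\mathbf 1^\top\|\le\ell^2\sqrt n$;

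(ii) $|s_k(X_{\mathcal D})/\sqrt n-a_k|\le\delta_n$ for all $k\le m$ and all $\sharp\mathcal D\le n^{0.95}$, where $\delta_n\to0$ slowly;

(iii) given $X$, the $\mathbb P_0$-medians of $\Delta(Y^o)$, $\Delta(Y^G)$ and $\|(\varrho_i^2-1)_i\|$ are at most $\ell$.

Each condition has probability tending to one. For (i), write

$$X\circ X-\mathbf 1\mathbf 1^\top=(Z\circ Z-\mathbf 1\mathbf 1^\top)+M\circ(M+2Z),$$

and bound the last term by its Frobenius norm, which is $O_P(\ell\sqrt n)$.

For (ii), Assumption 2.3 shows that deleting $\mathcal D$ does not change the limiting amplitudes. Applying (2.1) along arbitrary sequences of sets shows that the means converge uniformly. Each $X_{\mathcal D}$ is Gaussian with bounded covariance, so a deviation of $n^{-0.01}$ has probability at most $2e^{-n^{0.98}/C}$. There are only $\exp\{\tilde O(n^{0.95})\}$ sets.

For (iii), it is enough that the three variables are $O_P(1)$ unconditionally. The Bandeira–van Handel bound with $\epsilon=\ell^{-2}$, together with Gaussian concentration, gives $\|Z\circ B\|\le v_n\sqrt{pn}$ with probability tending to one. On that event $\Delta(Y^o)\le\|M\|_F/\sqrt{pn}$. The same argument applies to $Y^G$. Finally, $\varrho_i^2$ has mean $1+\tilde O(1/n)$ and variance $O(1/n)$.

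*Step 2: reduction to delocalized vectors.* Fix $X\in\mathcal X_n$. The first and third variables in (iii) are convex and $O(\ell^2/\sqrt n)$-Lipschitz in $B$. The second is $n^{-1/2}$-Lipschitz in $G$. Outside a negligible event, all three are therefore at most $\ell^3$.

We have $Y-Y^o={\rm diag}(1-\varrho_i)Y$. Hence $\|Y-Y^o\|_F\le\ell^3$, $\Delta(Y)\le2\ell^3$ and $\|Y\|=O(\ell^3)$. For a unit vector $z$ with $\|z\|_\infty^2\le\tau_+$,

$$|z^\top A(Y-Y^o)z|\le2\sqrt{\tau_+}\,\ell^3\|Y\|=o(1).$$

Lemma A.1 now gives

$$\lambda_k^{\tau_-}(Y^o)-o(1)\le\hat s_k\le s_+\vee\lambda_k^{\tau_+}(Y^o)+o(1).$$

So $h^\pm(\hat s)\le h^\pm(\lambda^{\tau_\pm}(Y^o))+o(1)$. By Lemma A.2, it remains to prove (A.2) with $\hat s$ replaced by $\lambda^{\tau_\pm}(Y^G)$.

*Step 3: the Gaussian bound.* We claim that, outside a negligible event,

$$h^\pm(\lambda^{\tau_\pm}(Y^G))\le\max_{\sharp\mathcal D\le n^{0.95}}h^\pm\big((s_k(Y^G_{\mathcal D}))_{k\le m}\big)+o(1).\tag{A.3}$$

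For the upper sign, take $\mathcal D=\emptyset$. For the lower sign, apply Lemma A.1 to $Y^G$ with $\omega=n^{-0.93}$, and let $\mathcal D=\{i:D_{ii}>1/\ell\}$. Then $\sharp\mathcal D\le\ell n^{0.94}$. By interlacing,

$$s_k(Y^G_{\mathcal D})\le\lambda_k(A(Y^G)-D)+1/\ell\le s_+\vee\lambda_k^{\tau_-}(Y^G)+o(1).$$

This proves (A.3).

By (ii) and $J^\pm\le J$, the term indexed by $\mathcal D$ in (A.3) is at most

$$c\wedge\sum_{k\le m}J\big(s_k(X_{\mathcal D})/\sqrt n,\ s_k(Y^G_{\mathcal D})\big)+o(1).$$

Lemma A.4 bounds the corresponding exponential moment by $e^{o(n)}$. The bound is uniform in $\mathcal D$, since the lemma applies along every sequence of such sets. Summing over the $e^{o(n)}$ sets proves (A.2). ∎

### Proof of Theorem 3.2

Hoeffding's inequality and (A.1) give $\hat p\to p$ in probability. By Theorem 3.1 there is $\kappa''<\kappa$ such that $C^+(\hat s)\vee C^-(\hat s)\le\kappa''$ with probability tending to one. On this event the $\hat s_k$ are at most a constant $R$. Substituting $(\gamma_n,\hat p)$ for $(\gamma,p)$ therefore changes each $\hat\kappa_k$ by $o_P(1)$.

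For $j>r$ we have $J^+(a_j,\cdot)=J(s_+,\cdot)$. If $r<m$, it follows that $\hat\kappa_{r+1}\le\kappa''+o_P(1)$. Thus $\hat r\le r$ with probability tending to one.

Suppose that $r_\kappa\ge1$, and let $k=r_\kappa-1$. Consider the compact set of vectors $R\ge y_{k+1}\ge\dots\ge y_r\ge s_+$ with $\sum_jJ^-(a_j,y_j)\le\kappa''$. On this set the minimum of $\sum_jJ(s_+,y_j)$ exceeds $\kappa$. Otherwise, moving a minimizer slightly toward $(s_+,\dots,s_+)$ would give both strict inequalities in (2.4), by convexity and continuity. That would contradict the definition of $r_\kappa$.

The vector $(\hat s_j\vee s_+)_{k<j\le r}$ lies in this set with probability tending to one. Hence $\mathbb P(\hat\kappa_{k+1}\ge\kappa)\to1$. Since $\hat\kappa_j$ is nonincreasing in $j$, this gives $\hat r\ge r_\kappa$. ∎

### Proof of Theorem 3.3

Write $c=c(\theta,\theta')$.

*Step 1: necessity.* Theorem 3.1 holds along every sequence in the support of our priors, so it holds under the priors. Apply it under MCAR with amplitudes $\theta'$, where $\iota_n=0$. It gives

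$$\hat s_k\vee s_+\to\psi(\sqrt p\,\theta_k')\quad\text{in probability}.$$

The same limit holds under any mechanism satisfying (a). Since $\theta$ and $\theta'$ are ordered, one of the two functions $C^\pm$ associated with $\theta$ satisfies $C^\pm(\hat s)\to c$. Theorem 3.1 then gives $\iota_n\ge c-o_P(1)$.

*Step 2: amplitude paths.* Fix $\epsilon>0$. There are continuous, piecewise $C^1$ paths $\theta_k(t)\ge0$ from $\theta_k$ to $\sqrt p\,\theta_k'$ such that

$$\sum_k\frac12\int_0^T\psi'(\theta_k(t))^2\{\dot\theta_k(t)+\theta_k(t)/2\}^2dt\le c+\epsilon.\tag{A.4}$$

Indeed, the integrand is that of (2.2) for $z=\psi(\theta_k(\cdot))$. Let $z^*$ be the optimal path and let $\delta$ be small.

- On $[2\delta,T-2\delta]$, use $\vartheta(z^*+\delta^2)$, with time rescaled linearly.
- On $[0,\delta]$, move linearly from $\theta_k$ to $\theta_k\vee\gamma^{1/4}$. Here either $\psi'=0$ or the path is constant.
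- On $[\delta,2\delta]$, interpolate linearly. The speed is $O(1)$, because $\vartheta$ is locally $1/2$-Hölder.

Treat the other end in the same way. The end pieces cost $O(\delta)$, and the cost of the middle piece tends to that of $z^*$. This proves (A.4).

*Step 3: the mechanism.* Let $\pi$ be the law of $\zeta=(u_k,f_k)_{k\le m}$. The $u_k$ are as in Section 3.2. The $f_k\in\mathbb R^n$ are independent standard Gaussian vectors conditioned on $\|f_k\|_\infty\le\ell$. This conditioning changes the law of $X$ by $o(1)$ in total variation, so it suffices to prove (a) and (b) under $\pi$.

Fix an integer $N$, and put $h=T/N$ and $\eta=1-e^{-h}$. For $t=0,\dots,N$, let

$$p_t=e^{-th},\qquad\alpha_{t,k}=\theta_k(th)/\sqrt{p_t},\qquad M_t=\sum_k\alpha_{t,k}u_kf_k^\top.$$

Thus $\alpha_0=\theta$, $\alpha_N=\theta'$ and $p_N=p$.

Coarsen each entry by recording all values with $|x|>\ell$ as one symbol. Let $P_t$ be the joint law of $(\zeta,O)$, where $O$ consists of an independent ${\rm Ber}_{p_t}$ mask and the coarsened entries of $M_t+Z$ that it retains.

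Given $\zeta$, write $\mu=(M_t)_{ij}$ and $\mu'=(M_{t+1})_{ij}$. Both are $\tilde O(n^{-1/2})$. Let $w_{ij}$ be the likelihood ratio of the coarsened $\mathcal N(\mu',1)$ to the coarsened $\mathcal N(\mu,1)$. Uniformly,

$$w_{ij}=1+\tilde O(n^{-1/2}),\qquad w_{ij}(x)=1+(\mu'-\mu)x+\tilde O(1/n)\quad(|x|\le\ell).\tag{A.5}$$

The mechanism starts from the full coarsened matrix $O_0$ and repeats the following operation for $t=0,\dots,N-1$.

> Draw a fresh $\zeta$ from the posterior $P_t(\cdot\mid O_t)$. Keep each currently observed entry independently with probability $(1-\eta)w_{ij}(x_{ij})$. Call the result $O_{t+1}$.

By (A.5), these are valid probabilities for large $n$.

Suppose that $O_t$ has its $P_t$-law. Then $(\zeta,O_t)\sim P_t$. Given $\zeta$, each observed entry survives with probability exactly $1-\eta$, and a survivor has the coarsened law $\mathcal N(\mu',1)$. So $(\zeta,O_{t+1})\sim P_{t+1}$.

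By induction, $O_N$ has exactly the law of coarsened MCAR data with amplitudes $\theta'$. With probability tending to one no entry exceeds $\ell$ in absolute value. This proves (a).

*Step 4: the mean leakage.* Let $B_t$ be the mask of $O_t$. Let $H_t$ be the expected divergence of the law of $B_{t+1}$ given $O_t$ from independent thinning of $B_t$ with retention probability $1-\eta$. The chain rule and data processing give

$$n\,\mathbb E\iota_n\le\sum_{t<N}H_t.$$

To bound $H_t$, generate $(\zeta,O_t)$ from $P_t$, apply the retention rule, and reveal the uncoarsened values on $B_t$. Revealing them can only increase the conditional divergence.

Give an entry type $0$ if it was already missing, type $1$ if it is retained, and type $2$ if it is newly deleted. The types are i.i.d. and independent of $\zeta$, with probabilities $1-p_t$, $p_t(1-\eta)$ and $p_t\eta$. Given $\zeta$, entries of types $1$ and $2$ have densities

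$$\phi(x-\mu)w_{ij}(x)\qquad\text{and}\qquad\phi(x-\mu)\{1-(1-\eta)w_{ij}(x)\}/\eta.$$

Let $P$ be the law of the types and of these entries. Let $Q$ be the law obtained by replacing the two densities with $\phi(x-\mu')$ and $\phi(x-\mu'')$, where $(1-\eta)\mu'+\eta\mu''=\mu$. Let $Q_0$ be the law with both densities equal to $\phi$.

By (A.5), the ratio of each density to its replacement is $1+\tilde O(1/n)$ on $|x|\le\ell$, and $O(e^{|x|})$ elsewhere. Each entry thus has $\chi^2$-divergence $\tilde O(n^{-2})$. Given $\zeta$ and the types, the total Kullback–Leibler divergence is $\tilde O(1)$.

The gradient of $\log(dQ/dQ_0)$ in the entries is a posterior mean of the signal, so this function is $\tilde O(\sqrt n)$-Lipschitz. Gaussian concentration, applied given $\zeta$ and the types, yields

$${\rm KL}(P\|Q_0)={\rm KL}(P\|Q)+\mathbb E_P\log\frac{dQ}{dQ_0}\le{\rm KL}(Q\|Q_0)+\tilde O(\sqrt n).$$

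Put $\mathcal V(\rho)=V(\psi(\sqrt\rho))$, and define $\alpha_k''$ by $(1-\eta)\alpha_{t+1,k}+\eta\alpha_k''=\alpha_{t,k}$. Lemma A.5 gives ${\rm KL}(Q\|Q_0)=n\sum_k\mathcal V(\Theta_{t,k}^2)+o(n)$, where

$$\Theta_{t,k}^2=p_t\{(1-\eta)\alpha_{t+1,k}^2+\eta\alpha_k''^2\}=\theta_k(th)^2+\eta^{-1}\{\theta_k(th+h)-e^{-h/2}\theta_k(th)\}^2.$$

By the same lemma, the data before this step have divergence $n\sum_k\mathcal V(\theta_k(th)^2)+o(n)$ from pure noise. The chain rule now gives

$$H_t\le n\sum_k\{\mathcal V(\Theta_{t,k}^2)-\mathcal V(\theta_k(th)^2)\}+o(n).$$

The derivative $\mathcal V'(\theta^2)=\psi'(\theta)^2/2$ is continuous. As $N\to\infty$, the sum over $t$ and $k$ of the terms in braces therefore converges to the left side of (A.4). For large fixed $N$ we obtain $\limsup_n\mathbb E\iota_n\le c+2\epsilon$.

*Step 5: concentration.* Let $\epsilon\to0$ sufficiently slowly with $n$. This gives mechanisms satisfying (a) with $\limsup\mathbb E\iota_n\le c$. By (A.1), $\mathbb P(\iota_n\le-x)\le e^{-nx}$ for $x>0$. Together with Step 1, this implies $\mathbb E(c-\iota_n)_+\to0$. Hence $\mathbb E|\iota_n-c|\to0$, which proves (b). ∎

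### Proof of Theorem 3.4

Take $y_{k+1},\dots,y_r$ satisfying (2.4). Define

$$\theta_j'=\theta_j\quad(j\le k),\qquad\theta_j'=\theta_j\wedge\{\vartheta(y_j)/\sqrt p\}\quad(k<j\le r),\qquad\theta_j'=0\quad(j>r).$$

Let $\theta''=(\theta_1,\dots,\theta_k,0,\dots,0)$. Then $\theta'$ is nonincreasing and $\theta''\le\theta'\le\theta$. Also, $\psi(\sqrt p\,\theta_j')=y_j\wedge\bar a_j$ for $k<j\le r$. By (2.4), both $c(\theta,\theta')$ and $c(\theta'',\theta')$ are below some $\kappa'\in(0,\kappa)$.

Theorem 3.3 supplies one mechanism for $\Pi_\theta$ and one for $\Pi_{\theta''}$. Their observed-data laws are within $o(1)$ of a common law.

Modify each mechanism by replacing the mask with a fresh ${\rm Ber}_p$ mask whenever $\iota_n>\kappa'$. This changes the laws by $o(1)$. The modified mechanisms satisfy $K_n\le(e^{\kappa'n}+1){\rm Ber}_p$ everywhere, so they are $\kappa$-admissible for all loadings.

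The two prior averages of $\mathbb P(\tilde r>k)$ differ by $o(1)$. Choose loadings at which this probability is at most its average under $\Pi_\theta$, and loadings at which it is at least its average under $\Pi_{\theta''}$. ∎

### Proof of Corollary 3.1

We have $r_\kappa<r$ exactly when (2.4) is feasible for $k=r-1$. This means that $J^-(a_r,y)<\kappa$ for some $y<y_\kappa$. By continuity and monotonicity, it is equivalent to $J^-(a_r,y_\kappa)<\kappa$.

Next, $J^-(a,y)$ is the least cost of a path from $a$ that ends at or below $y$. It is nondecreasing in $a$. To see this, let $a<a'$ and take such a path from $a'$. Either the zero-cost path from $a$ ends at or below $y$, or the two paths meet and can be spliced. This proves the first assertion.

Theorem 3.2 gives consistency when $t\ge\theta_*(\kappa)$. When $t<\theta_*(\kappa)$, Theorem 3.4 with $r=1$ and $\theta_1=t$ rules it out.

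By Lemma 2.1,

$$J(a,y)=\frac{(y-\sqrt p\,a)^2}{2(1-p)}+O(1+\log(ay)).$$

As $\kappa\to\infty$, this gives $y_\kappa^2\sim2(1-p)\kappa$ and $\sqrt p\,\theta_*(\kappa)\sim2y_\kappa$.

As $\kappa\to0$, we have $y_\kappa\to s_+$. Moreover, $J^-(\psi(\theta),s_+)>0$ exactly when $p\theta^2>\sqrt\gamma$. This gives the second limit.

Finally, $p\theta_*(\kappa)^2\ge\vartheta(y_\kappa)^2$, and $V(y_\kappa)=\kappa$ for small $\kappa$. The last assertion follows from

$$V(\psi(\theta))\sim\frac{2(\theta^2-\sqrt\gamma)^3}{3\sqrt\gamma(1+\sqrt\gamma)^2}\qquad(\theta\downarrow\gamma^{1/4}).\qquad∎$$

## A.2 Technical lemmas

**Lemma A.1.** Suppose that $\Delta(Y)^2\le n^{0.01}$, and let $D$ solve (3.1) with any weight $\omega>0$. Then ${\rm tr}D\le n^{0.01}/\omega$. For every $\tau$ and every $\tau'\ge\omega\ell$,

$$\lambda_k^\tau(Y)-\tau n^{0.01}/\omega\le\lambda_k(A(Y)-D)\le(v_n+1/\ell)\vee\lambda_k^{\tau'}(Y).$$

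*Proof.* Comparison with $D=0$ bounds the trace. If the squared row norms of $W$ are at most $\tau$, then $\|W^\top DW\|\le\tau\,{\rm tr}D$. The lower bound follows from the Courant–Fischer formula.

First-order optimality gives $2[(A(Y)-D-v_nI)_+]_{ii}\le\omega$ for all $i$. Suppose that $\lambda_k(A(Y)-D)>v_n+1/\ell$, and let $W$ hold the top $k$ eigenvectors. Then $WW^\top/\ell\preceq(A(Y)-D-v_nI)_+$, so the squared row norms of $W$ are at most $\omega\ell$. The upper bound follows because $D\succeq0$. ∎

**Lemma A.2.** Let $X$ be deterministic and satisfy condition (i) in the proof of Theorem 3.1. Let $B\sim{\rm Ber}_p$ and $\tau\in\{\tau_-,\tau_+\}$. For every bounded, uniformly continuous $h:\mathbb R^m\to\mathbb R$, uniformly in $X$,

$$\log\mathbb Ee^{nh(\lambda^\tau(Y^o))}-\log\mathbb Ee^{nh(\lambda^\tau(Y^G))}=o(n).$$

*Proof.* By uniform approximation, we may assume that $h$ has three bounded derivatives.

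Both matrices have the form $Y=(\sqrt pX+\xi)/\sqrt n$, with independent centered $\xi_{ij}$. For $Y^o$, $\xi_{ij}=(b_{ij}-p)x_{ij}/\sqrt p$ has variance $(1-p)x_{ij}^2$. For $Y^G$ the variance is $1-p$.

Write $n\lambda_k^\tau=\max_W\min_{\|q\|=1}L_{Wq}$, where for $z=(u,v)\in\mathbb R^d\times\mathbb R^n$,

$$L_z=nz^\top A(Y)z=2\sqrt n\,u^\top(\sqrt pX+\xi)v.$$

Each $z=Wq$ is a unit vector with $\|z\|_\infty^2\le\tau$. Restrict $W$ and $q$ to $n^{-2}$-nets of their ranges, of cardinality $e^{O(n\ell)}$. Replace the maximum by the soft maximum $\ell^{-2}\log\sum\exp(\ell^2\,\cdot)$, and the minimum by the corresponding soft minimum. The resulting $\tilde\lambda_k$ differs from $\lambda_k^\tau$ by $o(1)$ when $\|Y\|\le n$. The complementary event is negligible.

Let $H=nh(\tilde\lambda)$. As a function of the variables $L_z$, its derivative tensors of orders one to three have entries whose absolute values sum to $\tilde O(1)$. This holds for a soft maximum and is preserved under composition. Consequently,

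$$|\partial_{ij}^be^H|\le\epsilon_n^be^H\quad(b=1,2,3),\qquad\epsilon_n=\tilde O(\sqrt n\,\tau)=\tilde O(n^{-0.39}),$$

where $\partial_{ij}$ is the derivative in $\xi_{ij}$.

Replace the variables $\xi_{ij}$ of $Y^o$, one at a time, by centered Gaussians with the same variances. Let $R(x)$ be the expectation of $e^H$ with the current entry fixed at $x$. Then

$$e^{-\epsilon_n|x|}\le R(x)/R(0)\le e^{\epsilon_n|x|},\qquad|R'''|\le\epsilon_n^3R.$$

By Taylor's formula, each replacement changes $\log\mathbb Ee^H$ by $\tilde O(\epsilon_n^3)$. The total change is $\tilde O(n^{0.83})$.

Next, interpolate the Gaussian variances linearly from $(1-p)x_{ij}^2$ to $1-p$. The derivative of $\log\mathbb Ee^H$ is

$$\frac{1-p}2\sum_{i,j}(1-x_{ij}^2)\frac{\mathbb E\,\partial_{ij}^2e^H}{\mathbb Ee^H}.$$

The matrix $(e^{-H}\partial_{ij}^2e^H)_{ij}$ is a linear combination of the matrices $(u\circ u')(v\circ v')^\top$, with coefficients of total absolute value $\tilde O(n)$. Since $\|u\circ u'\|\|v\circ v'\|\le\tau$, condition (i) bounds the derivative by $\tilde O(n^{3/2}\tau)=o(n)$. ∎

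In the next two lemmas the matrices may be $d'\times n'$, with $d'/n\to\gamma$ and $n'/n\to1$. Put

$$\bar s=\mathbb E\,s(G/\sqrt n),\qquad\Phi_\eta(z)=\psi\big(\sqrt{1-\eta}\,\vartheta(z\vee s_+)\big).$$

Each $s_i(G/\sqrt n)$ has variance at most $1/n$. Hence $\|s(G/\sqrt n)-\bar s\|$ has mean at most $1+o(1)$. It is also $n^{-1/2}$-Lipschitz in $G$.

**Lemma A.3.** Fix $k$, $R$ and $\eta\in(0,1)$. Uniformly over deterministic $Y$ with $\|s(Y)-\bar s\|\le R$, we have $s_k(Y)\ge s_+-o(1)$ and

$$\mathbb E\,s_k\big(\sqrt{1-\eta}\,Y+\sqrt{\eta/n}\,G\big)=\Phi_\eta(s_k(Y))+o(1).$$

*Proof.* It suffices to consider a subsequence along which $s_i(Y)\to z_i$ for every fixed $i$. Since $\bar s_i\to s_+$, we have $\sum_i(z_i-s_+)^2\le R^2$. The $z_i$ are nonincreasing, so all are at least $s_+$.

Let $\mathcal S(Y)=\mathbb E\,S_k(\sqrt{1-\eta}\,Y+\sqrt{\eta/n}\,G)$. This function is convex and invariant under left and right rotations. It is therefore monotone under weak majorization of singular values: if $S_j(Y)\le S_j(Y')$ for all $j$, then $\mathcal S(Y)\le\mathcal S(Y')$.

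Fix $q\ge k$. Let $Y^*=M^*+G'/\sqrt n$, where $M^*$ has nonzero singular values $\vartheta(z_1),\dots,\vartheta(z_q)$ and $G'$ is an independent copy of $G$. Put $\bar S_j=\sum_{i\le j}\bar s_i$. The following hold with probability tending to one, with $C$ independent of $q$.

- For $j\le q$, $S_j(Y^*)=S_j(Y)+o(1)$, by (2.1).
- For $q<j\le q^2$, $|S_j(Y^*)-\bar S_j|\le R\sqrt q+o(1)$, again by (2.1).
- For $j>q^2$, $|S_j(Y^*)-\bar S_j|\le S_q(M^*)+2\sqrt j\le C\sqrt j$.

In addition, $|S_j(Y)-\bar S_j|\le R\sqrt j$ for all $j$. Also, $S_j(Y^*)/j$ is at least the average singular value of $Y^*$, which is bounded below. With $\delta=C/\sqrt q$, it follows that

$$(1-\delta)S_j(Y^*)\le S_j(Y)\le(1+\delta)S_j(Y^*)\quad\text{for all }j.$$

For large $q$, monotonicity gives $|\mathcal S(Y)-\mathcal S(Y^*)|\le k\delta\|Y^*\|=O(\delta)$.

Finally, $\sqrt{1-\eta}\,Y^*+\sqrt{\eta/n}\,G$ is a spiked Gaussian matrix with amplitudes $\sqrt{1-\eta}\,\vartheta(z_i)$. By (2.1), $\mathcal S(Y^*)\to\sum_{i\le k}\Phi_\eta(z_i)$ in $L^1$. Let $q\to\infty$, and subtract the result for $k-1$. ∎

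**Lemma A.4.** Let $X=\Lambda F+Z$, where $\Lambda$ has at most $m$ columns and bounded norm. Put

$$\mathcal J=\sum_{k\le m}J\big(s_k(X)/\sqrt n,\ s_k(Y^G)\big).$$

For every $c>0$, we have $\mathbb P(\mathcal J\ge c)\le e^{-cn+o(n)}$ and $\mathbb Ee^{n(c\wedge\mathcal J)}\le e^{o(n)}$.

*Proof.* The second bound follows from the first by partitioning $[0,c]$ into short intervals.

Fix $N$, and let $h=T/N$ and $\eta=1-e^{-h}$. With independent standard Gaussian $G_t$, define

$$Y_0=X/\sqrt n,\qquad Y_{t+1}=\sqrt{1-\eta}\,Y_t+\sqrt{\eta/n}\,G_t.$$

Then $(X,Y_N)$ has the law of $(X,Y^G)$. Each $\sqrt n\,Y_t$ is $e^{-th/2}\Lambda F$ plus a standard Gaussian matrix. By Mirsky's inequality and Gaussian concentration, there is $R$, independent of $N$, such that the event

$$E=\{\|s(Y_t)-\bar s\|\le R\text{ for all }t\le N\}$$

fails with probability at most $(N+1)e^{-cn}$.

Let $z_t=(s_k(Y_t))_{k\le m}$ and $\xi_t=z_{t+1}-\mathbb E(z_{t+1}\mid Y_t)$. The same two inequalities give

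$$\mathbb E\big(e^{\alpha^\top\xi_t}\mid Y_0,\dots,Y_t\big)\le e^{\eta\|\alpha\|^2/(2n)}\qquad(\alpha\in\mathbb R^m).$$

The concatenated vector $\xi\in\mathbb R^{mN}$ satisfies the same bound. Chernoff's inequality over a finite net of directions yields, for each $\epsilon>0$,

$$\mathbb P\{\|\xi\|^2/(2\eta)\ge c-\epsilon\}\le C_{N,\epsilon}\,e^{-n(c-2\epsilon)}.\tag{A.6}$$

On $E$, Lemma A.3 gives $\xi_{t,k}=z_{t+1,k}-\Phi_\eta(z_{t,k})+o(1)$. It also shows that, up to $o(1)$, all $z_{t,k}$ lie in $[s_+,s_++R]$.

Consider any scalar sequence $x_0,\dots,x_N$ in this interval whose discrete cost

$$\sum_t\{x_{t+1}-\Phi_\eta(x_t)\}^2/(2\eta)$$

is at most $c$. The map $\Phi_\eta$ is the time-$h$ flow of $\dot z=-g(z)$, so $\Phi_\eta(x)=x-hg(x)+o(h)$ uniformly. The increments of the sequence are thus $O(\sqrt h)$. By uniform continuity of $g$, its linear interpolation $z$ satisfies, on the $t$-th interval,

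$$\dot z+g(z)=h^{-1}\{x_{t+1}-\Phi_\eta(x_t)\}+o_N(1),$$

where $o_N(1)\to0$ uniformly as $N\to\infty$. Since $\eta/h\to1$, $J(x_0,x_N)$ is at most the discrete cost plus $o_N(1)$.

Apply this to each coordinate. For large fixed $N$ and all large $n$, the event $E\cap\{\mathcal J\ge c\}$ is contained in the event in (A.6). As $\epsilon$ is arbitrary, the lemma follows. ∎

**Lemma A.5.** Let $\zeta\sim\pi$, as in the proof of Theorem 3.3. Give the entries i.i.d. types $e\in\{0,1,2\}$, independent of $\zeta$, with fixed probabilities $q_e$. Given $\zeta$ and the types, let the entries be independent, with an entry of type $e$ distributed as $\mathcal N(M^e_{ij},1)$. Here $M^e=\sum_k\alpha_k^eu_kf_k^\top$, with fixed real $\alpha_k^e$.

Let $Q$ be the law of the types and entries, and let $Q_0$ be this law when all $\alpha_k^e=0$. Then

$${\rm KL}(Q\|Q_0)=n\sum_kV(\psi(\Theta_k))+o(n),\qquad\Theta_k=\Big\{\sum_eq_e(\alpha_k^e)^2\Big\}^{1/2}.$$

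Missing entries correspond to a type with $\alpha^e=0$.

*Proof.* In a Gaussian channel, the divergence from pure noise equals half the expected squared norm of the signal minus the mutual information $I$. Put $\mathcal I(\theta)=\theta^2/2-V(\psi(\theta))$. We must show that $I=n\sum_k\mathcal I(\Theta_k)+o(n)$.

*Step 1: removing the types.* For $t\in[0,1]$, observe the types and every $M^e_{ij}$, the latter in independent Gaussian noise with precision

$$t\,\mathbf 1\{(i,j)\text{ has type }e\}+(1-t)q_e.$$

The case $t=1$ is our experiment. The case $t=0$ consists of three complete views $X^e=\sqrt{q_e}M^e+Z^e$.

Let $E^e$ be the centered indicator matrix of type $e$. Let $\tilde M^e$ be a conditionally independent posterior draw. The derivative of mutual information in a precision is half the corresponding minimum mean squared error (Guo et al., 2005). Thus

$$\frac{dI}{dt}=\frac14\sum_e\mathbb E\sum_{i,j}E^e_{ij}(M^e_{ij}-\tilde M^e_{ij})^2.$$

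The matrix of squared differences has bounded rank and Frobenius norm $\tilde O(1)$, while $\mathbb E\|E^e\|=O(\sqrt n)$. Hence the derivative is $\tilde O(\sqrt n)$, and we may work at $t=0$.

The conditioning in $\pi$ removes an event of superpolynomially small probability. By the chain rule for its indicator, undoing the conditioning changes $I$ by $O(1)$. We may thus take the $u_k$ uniform and the $f_k$ Gaussian, all independent.

*Step 2: one view.* Let $M=\sum_k\theta_ku_kf_k^\top$. By symmetry, assume that $\theta_1\ge\dots\ge\theta_m\ge0$. For $X=tM+Z$, the same derivative formula shows that the divergence from pure noise has derivative $t\,\mathbb E\|\mathbb E(M\mid X)\|_F^2$ in $t$.

The log-likelihood ratio is convex and invariant under left and right rotations, and its gradient is $t\,\mathbb E(M\mid X)$. The gradient of such a function has the singular vectors $\hat u_i,\hat v_i$ of $X$, with nonnegative coefficients in the same order as the singular values (Lewis, 1995). So, for $t>0$,

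$$\mathbb E(M\mid X)=\sqrt n\sum_ic_i\hat u_i\hat v_i^\top,\qquad c_i=\mathbb E(\hat u_i^\top M\hat v_i\mid X)/\sqrt n,\qquad c_1\ge c_2\ge\dots\ge0.$$

By (2.1), the convex function $t\mapsto S_k(tM+Z)/\sqrt n$ converges to the differentiable function $\sum_{i\le k}\psi(t\theta_i)$. Its subgradient $\sum_{i\le k}\hat u_i^\top M\hat v_i/\sqrt n$ therefore converges in probability to the derivative. The convergence also holds in $L^2$, by uniform integrability. Hence $c_i\to\theta_i\psi'(t\theta_i)$ for $i\le m$ and $c_{m+1}\to0$, in $L^2$.

The sum $\sum_ic_i$ is at most $\mathbb E(S_m(M)\mid X)/\sqrt n$, which is bounded in $L^2$. It follows that

$$\mathbb E\sum_{i>m}c_i^2\le\mathbb E\Big(c_{m+1}\sum_ic_i\Big)\to0.$$

By dominated convergence, the divergence at $t=1$, divided by $n$, tends to

$$\sum_k\int_0^1t\theta_k^2\psi'(t\theta_k)^2dt=\sum_kV(\psi(\theta_k)).$$

Write $\zeta_k=(u_k,f_k)$. Applying this result with and without the $k$-th factor gives

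$$I(\zeta_k;X)=I(\zeta;X)-I(\zeta_{-k};X\mid\zeta_k)=n\mathcal I(\theta_k)+o(n).\tag{A.7}$$

*Step 3: three views.* Let $\mathbf X=(X^0,X^1,X^2)$. Since the $\zeta_k$ are independent,

$$\sum_kI(\zeta_k;\mathbf X)\le I(\zeta;\mathbf X)\le\sum_kI(\zeta_k;\mathbf X\mid\zeta_{-k}).$$

Terms with $\Theta_k=0$ vanish. Otherwise, $\Theta_k^{-1}\sum_e\sqrt{q_e}\,\alpha_k^eX^e$ is a single view in which $\zeta_k$ has amplitude $\Theta_k$. By (A.7), the $k$-th term on the left is at least $n\mathcal I(\Theta_k)+o(n)$. Given $\zeta_{-k}$, this view is sufficient for $\zeta_k$. By Step 2, the $k$-th term on the right equals $n\mathcal I(\Theta_k)+o(n)$. ∎
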